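\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mC}{\mathbf{C}}\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
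\newcommand{\vp}{\mathbf{p}}\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\wk}[1]{\|#1\|_{\mathrm{w}}}
\DeclareMathOperator{\Area}{Area}

\title{Low-Precision Streaming PCA by Area Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dasgupta, Kumar, Pandey and Sarkar bound the error of Oja's algorithm under
adapted, conditionally unbiased noise, and deduce guarantees for stochastic
quantization. Their proof rests on Schatten-norm concentration for random matrix
products. We give an elementary proof that follows just two vectors: the iterate,
and a copy started at the leading eigenvector. The copy stays near its starting
point, and the expected area spanned by the two vectors contracts at every step.
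Both facts come from one second-moment inequality. We obtain the same error bounds
and success probability, and a factor $\log d$ disappears from the hypotheses. For
the quantized algorithm, the proof also accounts for the dependence of the rounding
errors on the random initialization.
\end{abstract}

\section{Introduction}

An iterative algorithm that runs in low precision rounds its state at every step.
Stochastic rounding makes each error unbiased, but the law of the error depends on
the state, and hence on the whole past. An analysis of such an algorithm has to
allow for adapted noise.

\paragraph{Principal Component Analysis.}
Oja's algorithm~\cite{Oja82} estimates the leading eigenvector $\vv_1$ of a
covariance matrix $\Sig$ from independent unbiased estimates $\mD_1,\dots,\mD_b$ of
$\Sig$. With learning rate $\eta$ and noise matrices $\bXi_i$, its iterates are
\begin{equation}\label{eq:oja}
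\vu_0=\frac{\vg}{\|\vg\|},\quad \vg\sim\mathcal N(0,\mI),\qquad
\vu_i=\frac{(\mI+\eta\mD_i+\bXi_i)\vu_{i-1}}{\|(\mI+\eta\mD_i+\bXi_i)\vu_{i-1}\|}.
\end{equation}
Dasgupta, Kumar, Pandey and Sarkar~\cite[Theorem~1]{DKPS25} give a convergence
theorem for~\eqref{eq:oja} and derive from it their guarantees for linear and
logarithmic quantization~\cite[Theorems~2 and~3]{DKPS25}. Following Jain et
al.~\cite{JJKNS16}, they study the product of the update matrices through a trace
recursion and a one-step power method lemma. The recursion involves the operator
norm of the product. They control this norm, and the deviation of the product from
its mean, by the method of Huang et al.~\cite{HNTW20}, which relies on uniform
smoothness of the Schatten classes. Gu et al.~\cite{GKTY26} recently gave a simpler
analysis of Oja's algorithm, but its main lemma uses independence of the updates.

\paragraph{Our Contributions.}
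\begin{enumerate}
\item We prove the general theorem of~\cite{DKPS25} from three scalar recursions,
the Markov and Chebyshev inequalities, and the bound on the density of a scalar
Gaussian. No norm or trace of the matrix product is estimated, and no stopping time
is used. Measuring angles by areas is classical for random matrix
products~\cite{BL85}, and a run started at $\vv_1$ appears in~\cite{PX24}. Our
observation is that these two devices together make matrix concentration
unnecessary.
\item We prove the quantized guarantees for both grids at once. This includes a step
missing from~\cite{DKPS25}: the general theorem needs $\vg$ to be independent of the
noise, and rounding errors depend on $\vg$.
\end{enumerate}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:main} states the
results. Section~\ref{sec:tech} reduces the general theorem to three lemmas, and
Section~\ref{sec:conc} concludes. The appendix contains all proofs; none of them
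relies on a cited result.

\section{Problem Setup and Preliminaries}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lesssim$ for
inequality up to an absolute constant. Throughout, $d,n\ge2$, and
$\Sig\in\R^{d\times d}$ is symmetric with eigenvalues
$\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ and leading unit eigenvector $\vv_1$.
For a number of steps $b$ and a parameter $\alpha>0$, set
\[
\Delta:=\lambda_1-\lambda_2,\qquad \eta:=\frac{\alpha\log n}{b\Delta},\qquad
\mP:=\mI-\vv_1\vv_1^\top .
\]
The results on quantization use the following data model.

\begin{assumption}\label{as:data}
The vectors $\mX_1,\dots,\mX_n\in\R^d$ are i.i.d., with $\|\mX_j\|\le1$,
$\E[\mX_j\mX_j^\top]=\Sig$ and $\E\|\mX_j\mX_j^\top-\Sig\|^2\le\V$.
\end{assumption}

For nonzero $\vx,\vz$, let $\sin(\vx,\vz)\in[0,1]$ be the sine of the angle between
them. It obeys the triangle inequality, since for unit vectors it equals
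$\|\vx\vx^\top-\vz\vz^\top\|_F/\sqrt2$. The parallelogram spanned by $\vx$ and $\vz$
has area
\[
\Area(\vx,\vz):=\det\big([\vx\ \vz]^\top[\vx\ \vz]\big)^{1/2}
=\|\vx\|\,\|\vz\|\sin(\vx,\vz).
\]

\subsection{Quantization Schemes and Rounding}

Given $\beta$ bits, let $N=2^{\beta-1}$, $t_0=0$ and
$t_{k+1}=(1+\zeta)t_k+\delta_0$. The quantization grid is
$\{-t_N,\dots,-t_1,0,t_1,\dots,t_{N-1}\}$. It is \emph{linear} if $\zeta=0$ and
\emph{logarithmic} if $\zeta>0$. We require its range to contain $[-3/2,3/2]$, and
we measure its resolution by
\[
\eps:=\zeta+\delta_0\sqrt d .
\]

\textbf{Stochastic Rounding.} The quantizer $\Q$ sends a number to one of the two
grid points enclosing it, with the probabilities that preserve its mean. Thus
\begin{equation}\label{eq:round}
\E\,\Q(x)=x,\qquad |\Q(x)-x|\le\zeta|x|+\delta_0\qquad\text{for }|x|\le3/2 .
\end{equation}
Vectors are rounded coordinate by coordinate, each time with fresh independent
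randomness.

\section{Main Results}\label{sec:main}

\subsection{Quantized Batched Oja's Algorithm}

The algorithm of~\cite{DKPS25} splits the data into $b$ batches $B_1,\dots,B_b$ of
size $n/b$. It starts from $\vu_0=\vg/\|\vg\|$, drawn independently of the data, and
in round $i=1,\dots,b$ computes
\begin{equation}\label{eq:alg}
\vw_i=\Q(\vu_{i-1}),\quad
\vs_i=\frac bn\sum_{j\in B_i}\Q(\mX_j\mX_j^\top\vw_i),\quad
\vy_i=\Q(\eta\vs_i),\quad
\vu_i=\frac{\vw_i+\vy_i}{\|\vw_i+\vy_i\|}.
\end{equation}
Its output is $\vw=\Q(\vu_b)$. As observed in~\cite{DKPS25}, this is an instance
of~\eqref{eq:oja} with
\begin{equation}\label{eq:embed}
\mD_i=\frac bn\sum_{j\in B_i}\mX_j\mX_j^\top,\qquad
\bXi_i=\bxi_i\vu_{i-1}^\top,\qquad
\bxi_i:=\vw_i+\vy_i-(\mI+\eta\mD_i)\vu_{i-1}.
\end{equation}

\subsection{Guarantees under Adapted Noise}

For the general iteration~\eqref{eq:oja}, let $\F_i$ be the $\sigma$-field generated
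by $\vg$ and $(\mD_j,\bXi_j)_{j\le i}$, and let $\F_{i-}$ be generated by $\F_{i-1}$
and $\mD_i$.

\begin{assumption}\label{as:noise}
Each $\mD_i$ is independent of $\F_{i-1}$, and almost surely
\begin{align*}
\E\mD_i&=\Sig, & \|\mD_i\|&\le1, &
\|\E[(\mD_i-\Sig)^\top(\mD_i-\Sig)]\|&\le\V_0,\\
\E[\bXi_i\mid\F_{i-}]&=0, & \|\bXi_i\|&\le\kappa, &
\|\E[\bXi_i^\top\bXi_i\mid\F_{i-}]\|&\le\kappa_1 .
\end{align*}
The parameters satisfy $b(\eta^2+\kappa^2)\le1/250$.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:noise} hold, and let $\vg$ be independent of
$(\mD_i,\bXi_i)_{i\le b}$. With probability at least $0.9$, the iterate $\vu_b$
of~\eqref{eq:oja} is a well-defined unit vector and
\[
\sin^2(\vu_b,\vv_1)\lesssim\frac d{n^{2\alpha}}
+\frac{\alpha\V_0\log n}{b\Delta^2}+\frac{b\kappa_1}{\alpha\log n}.
\]
\end{theorem}

\begin{remark}[Comparison of hypotheses]\label{rem:compare}
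Theorem~\ref{thm:general} implies~\cite[Theorem~1]{DKPS25}. That theorem takes its
parameters from \cite[Lemma~A.2]{DKPS25}, which requires both $b\eta^2$ and
$b\kappa^2$ to be at most $0.004/\log(d/\theta)$. Here $\theta=1/30$ for success
probability $0.9$, so both are below $1/1000$. It also takes $\kappa_1$ to bound a
Frobenius norm, which dominates the operator norm. Its error bound is the one above
plus $O(\kappa_1+\kappa^2)$, and its claim about $\|\vu_b\|$ holds because
$\|\vu_b\|=1$.
\end{remark}

\begin{remark}[Independence of the start]\label{rem:indep}
The independence of $\vg$ is implicit in~\cite{DKPS25}, where it is used to apply
the one-step power method lemma. It cannot be dropped. Take
$\mD_i=\Sig=\vv_1\vv_1^\top$, $\bXi_1=\xi\vv_1\vu_0^\top$ and $\bXi_i=0$ for
$i\ge2$, and put $a=(1+\eta)\vv_1^\top\vu_0$. If $|a|>\kappa$, let $\xi=0$.
Otherwise let $\xi=-a$ with probability $\kappa/(\kappa+|a|)$, and
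$\xi=\kappa\operatorname{sign}(a)$ with the remaining probability. This noise is
conditionally centered, and $\xi=-a$ forces $\vu_b\perp\vv_1$. Choose $n=d$,
$\alpha=2$, $b=\lceil\log^4d\rceil$ and $\kappa_1=\kappa^2=d^{-1/2}$. As
$d\to\infty$, all other hypotheses hold and the error bound tends to $0$, yet
$\Pr(\xi=-a)\to1$ because $\E a^2=O(1/d)$.
\end{remark}

The noise in~\eqref{eq:embed} does depend on $\vg$. Its particular structure lets us
reach the same conclusion.

\begin{proposition}\label{prop:quant}
Let Assumption~\ref{as:data} hold, with $b\eta^2\le1/500$ and $b\eps^2\le10^{-8}$.
With probability at least $0.9$, the output of algorithm~\eqref{eq:alg} satisfies
\[
\sin^2(\vw,\vv_1)\lesssim\frac d{n^{2\alpha}}
+\frac{\alpha\V\log n}{n\Delta^2}+\frac{b\eps^2}{\alpha\log n}.
\]
\end{proposition}

\subsection{Guarantees for a Fixed Bit Budget}

We use the grids chosen in~\cite{DKPS25}. The linear grid has
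$\delta_0=2^{2-\beta}$. The logarithmic grid has $\zeta=2^{\beta_e-\beta}$ and
$\delta_0=4\cdot2^{-2^{\beta_e-1}}$, where $\beta_e=\lceil\log_2\ell\rceil$ and
$\ell=2\beta+\log_2(8d\ln2)$. Put
\[
E_\beta:=\frac{d}{4^\beta}\quad\text{(linear)},\qquad
E_\beta:=\frac{\beta^2+\log^2d}{4^\beta}\quad\text{(logarithmic)}.
\]
Both theorems below are under Assumption~\ref{as:data} and the learning-rate
condition $b\ge500\alpha^2\log^2n/\Delta^2$, which is weaker than that
of~\cite{DKPS25} (Remark~\ref{rem:compare}). As in the proofs there, $O(\cdot)$ in a
hypothesis carries a sufficiently small constant.

\begin{theorem}[With batches]\label{thm:batch}
If $b=\Theta(\alpha^2\log^2n/\Delta^2)$ and $\eps=O(\Delta/(\alpha\log n))$, then
with probability at least $0.9$,
\[
\sin^2(\vw,\vv_1)\lesssim\frac d{n^{2\alpha}}
+\frac{\alpha\log n}{\Delta^2}\Big(\frac\V n+E_\beta\Big).
\]
\end{theorem}

\begin{theorem}[Without batches]\label{thm:nobatch}
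If $b=n$ and $\eps=O(1/\sqrt n)$, then with probability at least $0.9$,
\[
\sin^2(\vw,\vv_1)\lesssim\frac d{n^{2\alpha}}
+\frac{\alpha\V\log n}{n\Delta^2}+\frac{nE_\beta}{\alpha\log n}.
\]
\end{theorem}

These are Theorems~2 and~3 of~\cite{DKPS25}. For the logarithmic grid, the
statements there ask $\eps$ to be smaller by a further factor $\sqrt d$.

\section{Proof Techniques}\label{sec:tech}

Rescale the updates, and apply the same matrices to $\vg$ and to $\vv_1$:
\[
\mY_i:=\frac{\mI+\eta\mD_i+\bXi_i}{1+\eta\lambda_1},\qquad
\mZ_i:=\mY_i\cdots\mY_1,\qquad \vx_i:=\mZ_i\vg,\qquad \vz_i:=\mZ_i\vv_1,
\]
with $\mZ_0=\mI$. Then $\vu_i=\vx_i/\|\vx_i\|$. When $\vx_b,\vz_b\ne0$, the triangle
inequality gives
\begin{equation}\label{eq:split}
\sin(\vu_b,\vv_1)\le\sin(\vx_b,\vz_b)+\sin(\vz_b,\vv_1)
=\frac{\Area(\vx_b,\vz_b)}{\|\vx_b\|\,\|\vz_b\|}+\frac{\|\mP\vz_b\|}{\|\vz_b\|}.
\end{equation}
Three lemmas bound the quantities on the right. All three are under
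Assumption~\ref{as:noise}, and only the last needs $\vg$ to be independent of the
updates. Write
\[
\sigma^2:=\eta^2\min(\V_0,1)+\min(\kappa_1,\kappa^2),
\qquad\text{so that } b\sigma^2\le1/250 .
\]

\begin{lemma}[The run from $\vv_1$]\label{lem:ref}
$\Pr(\vv_1^\top\vz_b<1/2)\le0.02$ and $\E\|\mP\vz_b\|^2\le2\sigma^2/(\eta\Delta)$.
\end{lemma}

\begin{lemma}[Area contraction]\label{lem:area}
$\E\Area(\vx_b,\vz_b)\le2\sqrt d\,n^{-\alpha}$.
\end{lemma}

\begin{lemma}[The run from $\vg$]\label{lem:ball}
If $\vg$ is independent of $(\mD_i,\bXi_i)_{i\le b}$, then
$\Pr(|\vv_1^\top\vx_b|<0.01)\le0.04$.
\end{lemma}

The saving comes from Lemma~\ref{lem:area}. The usual error
$\|\mP\vx_i\|=\Area(\vx_i,\vv_1)$ is measured against a fixed vector. Noise can
create such error from none, so its recursion has an additive term, and
in~\cite{DKPS25} this term brings in $\E\|\mZ_i\|^2$. When both vectors move, a step
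only multiplies their area by a factor that depends on the plane they span. Every
plane contains a direction orthogonal to $\vv_1$, and the mean update contracts that
direction.

Theorem~\ref{thm:general} now follows from~\eqref{eq:split} by Markov's inequality.
For Proposition~\ref{prop:quant}, we apply Lemma~\ref{lem:ball} to the unrounded run
and show that rounding barely changes its $\vv_1$-coordinate.

\section{Conclusion}\label{sec:conc}

The three convergence theorems of~\cite{DKPS25} follow from first and second moments
of a few vectors. We have proved them at their stated success probability $0.9$. We
have not optimized numerical constants or tracked a general failure probability, as
the appendix of that paper does. Its lower bounds and its boosting procedure are
separate arguments, which we have not revisited.

\newpage
\appendix

Appendix~\ref{app:general} proves the three lemmas and Theorem~\ref{thm:general}.
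Appendix~\ref{app:quant} treats the quantized algorithm, and
Appendix~\ref{app:related} discusses related work.

\section{Proofs of the Results in Section~\ref{sec:tech} and of
Theorem~\ref{thm:general}}\label{app:general}

The mean update $\mT:=(\mI+\eta\Sig)/(1+\eta\lambda_1)$ has norm $1$, fixes $\vv_1$
and commutes with $\mP$. On $\vv_1^\perp$ its norm is
$\rho:=1-\eta\Delta/(1+\eta\lambda_1)$. Since $\Delta\le\lambda_1\le1$,
\begin{equation}\label{eq:rho}
(1-\eta)\eta\Delta\le1-\rho\le\eta\le0.1 .
\end{equation}
Given $\F_{i-1}$, the matrices $\eta(\mD_i-\Sig)$ and $\bXi_i$ are centered, and
their cross moments vanish because $\E[\bXi_i\mid\F_{i-}]=0$. Moreover,
$\E[(\mD_i-\Sig)^\top(\mD_i-\Sig)]=\E[\mD_i^\top\mD_i]-\Sig^2\preceq\mI$. Hence
$\E[\mY_i\mid\F_{i-1}]=\mT$ and
$\E[(\mY_i-\mT)^\top(\mY_i-\mT)\mid\F_{i-1}]\preceq\sigma^2\mI$. For every
$\F_{i-1}$-measurable vector $\va$ and $\mR\in\{\mI,\mP\}$, it follows that
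\begin{equation}\label{eq:step}
\E\big[\|\mR\mY_i\va\|^2\mid\F_{i-1}\big]\le\|\mR\mT\va\|^2+\sigma^2\|\va\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
By~\eqref{eq:step} with $\mR=\mI$, we have
$\E\|\vz_i\|^2\le(1+\sigma^2)^i\le e^{1/250}\le1.005$ for $i\le b$. Since
$\E\vz_b=\mT^b\vv_1=\vv_1$, the variable $\vv_1^\top\vz_b$ has mean $1$ and variance
at most $0.005$. Chebyshev's inequality gives the first claim. By~\eqref{eq:step}
with $\mR=\mP$,
\[
\E\|\mP\vz_i\|^2\le\rho^2\,\E\|\mP\vz_{i-1}\|^2+1.005\,\sigma^2,\qquad \mP\vz_0=0 .
\]
So $\E\|\mP\vz_b\|^2\le1.005\,\sigma^2/(1-\rho^2)$, and
$1-\rho^2\ge0.9\,\eta\Delta$ by~\eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Let $A_i=\Area(\vx_i,\vz_i)$ and condition on $\F_{i-1}$. If $A_{i-1}=0$, then
$A_i=0$. Otherwise $\vx_{i-1}$ and $\vz_{i-1}$ span a plane, which meets the
hyperplane $\vv_1^\perp$ in at least a line. The plane therefore has an orthonormal
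basis $\vp,\vq$, determined by $\F_{i-1}$, with $\vq\perp\vv_1$. A linear map scales
all areas in a plane by the same factor, so
\[
\frac{A_i}{A_{i-1}}=\Area(\mY_i\vp,\mY_i\vq)\le\|\mY_i\vp\|\,\|\mY_i\vq\|
\le\frac{\|\mY_i\vp\|^2+\|\mY_i\vq\|^2}2 .
\]
Now $\|\mT\vp\|\le1$ and $\|\mT\vq\|\le\rho$. By~\eqref{eq:step} and~\eqref{eq:rho},
the right side has conditional mean at most
\[
\frac{1+\rho^2}2+\sigma^2=\rho+\frac{(1-\rho)^2}2+\sigma^2
\le\exp\big(-\eta\Delta+\tfrac32\eta^2+\sigma^2\big).
\]
Iterate over the $b$ steps, using $b\eta\Delta=\alpha\log n$,
$b(\frac32\eta^2+\sigma^2)\le0.01$ and $\E A_0\le\E\|\vg\|\le\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Given $\mZ_b$, the variable $\vv_1^\top\mZ_b\vg$ is a centered Gaussian with
standard deviation $\|\mZ_b^\top\vv_1\|\ge\vv_1^\top\mZ_b\vv_1=\vv_1^\top\vz_b$. By
Lemma~\ref{lem:ref}, this is at least $1/2$ outside an event of probability at most
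$0.02$. Such a Gaussian has density below $1$, so it lies in $(-0.01,0.01)$ with
probability at most $0.02$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemmas~\ref{lem:ref} and~\ref{lem:area} and Markov's inequality, with probability
at least $0.96$,
\[
\|\vz_b\|\ge\tfrac12,\qquad \|\mP\vz_b\|^2\le\frac{200\sigma^2}{\eta\Delta},\qquad
\Area(\vx_b,\vz_b)\le\frac{200\sqrt d}{n^{\alpha}} .
\]
On this event, provided $\vx_b\ne0$, inequality~\eqref{eq:split} gives
\begin{equation}\label{eq:master}
\sin^2(\vu_b,\vv_1)\lesssim\frac{d}{n^{2\alpha}\|\vx_b\|^2}+\frac{\sigma^2}{\eta\Delta}
\le\frac{d}{n^{2\alpha}\|\vx_b\|^2}
+\frac{\alpha\V_0\log n}{b\Delta^2}+\frac{b\kappa_1}{\alpha\log n}.
\end{equation}
So far we have used only Assumption~\ref{as:noise}. By Lemma~\ref{lem:ball},
$\|\vx_b\|\ge0.01$ with probability at least $0.96$. Both events hold with
probability at least $0.92$.
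\end{proof}

\section{Proofs of Proposition~\ref{prop:quant} and Theorems~\ref{thm:batch}
and~\ref{thm:nobatch}}\label{app:quant}

We work under the hypotheses of Proposition~\ref{prop:quant}, with $\mD_i$ and
$\bXi_i$ as in~\eqref{eq:embed}. For a random vector $\va$, define the norm
\[
\wk{\va}:=\sup_{\|\vh\|=1}\big(\E(\vh^\top\va)^2\big)^{1/2},
\]
where $\vh$ is deterministic. Then $\wk\vg=1$ and $\E\|\va\|^2\le d\wk\va^2$. If a
random matrix $\mC$ is independent of $\va$, conditioning on $\mC$ gives
$\E(\vh^\top\mC\va)^2\le\E\|\mC^\top\vh\|^2\,\wk\va^2$, and so
\begin{equation}\label{eq:indep}
\wk{\mC\va}^2\le\|\E[\mC\mC^\top]\|\,\wk\va^2 .
\end{equation}

\begin{lemma}[Rounding error]\label{lem:round}
Every round of~\eqref{eq:alg} is well defined, and $\bxi_i$ is centered given $\vg$,
the earlier rounds and batch $i$. With $r=\|\vx_{i-1}\|$, we have
$\|\bxi_i\|\le3\eps$ and $\wk{r\bxi_i}\le3\eps\wk{\vx_{i-1}}$.
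\end{lemma}

\begin{proof}
Assume inductively that the earlier rounds are well defined, so that
$\vx_{i-1}=r\vu_{i-1}\ne0$. The three rounding stages have errors
$\ve_1=\vw_i-\vu_{i-1}$, $\ve_2=\vs_i-\mD_i\vw_i$ and $\ve_3=\vy_i-\eta\vs_i$, and
\[
\bxi_i=(\mI+\eta\mD_i)\ve_1+\eta\ve_2+\ve_3 .
\]
We prove both bounds by one computation. Let $\nu(\va)$ denote either
$\operatorname{ess\,sup}\|\va\|$ or $\wk{r\va}/\wk{\vx_{i-1}}$. In both cases
$\nu(\vu_{i-1})=1$, and every vector $\va$ that is rounded in round $i$ and has
coordinates in $[-3/2,3/2]$ satisfies
\begin{equation}\label{eq:nu}
\nu(\Q(\va)-\va)\le\zeta\,\nu(\va)+\delta_0\sqrt d\le\eps\max(\nu(\va),1).
\end{equation}
For the first norm this is immediate from~\eqref{eq:round}. For the second, the
coordinates of $\Q(\va)-\va$ are independent and centered given $(r,\va)$.
Hence~\eqref{eq:round}, Minkowski's inequality and $\E r^2\le d\wk{\vx_{i-1}}^2$
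give
\[
\wk{r(\Q(\va)-\va)}\le\max_k\big(\E(\zeta r|a_k|+\delta_0r)^2\big)^{1/2}
\le\zeta\wk{r\va}+\delta_0\sqrt d\,\wk{\vx_{i-1}} .
\]
The matrices $\mD_i$ and $\mX_j\mX_j^\top$, $j\in B_i$, have norm at most $1$ and
are independent of $(r,\vw_i,\ve_1)$. Applying them to $\vw_i$ or $\ve_1$ therefore
increases neither norm, by~\eqref{eq:indep}. Using~\eqref{eq:nu} at each stage, we
obtain in turn
\[
\nu(\ve_1)\le\eps,\quad
\nu(\mX_j\mX_j^\top\vw_i)\le1+\eps\le\tfrac32,\quad
\nu(\ve_2)\le\tfrac32\eps,\quad
\nu(\eta\vs_i)\le\tfrac32\eta(1+\eps)\le1,\quad
\nu(\ve_3)\le\eps .
\]
Thus $\nu(\bxi_i)\le(2+\frac52\eta)\eps\le3\eps$. Read with the first norm, this
chain shows that each input to $\Q$ is in range before it is rounded. Each $\ve_k$
is then centered given batch $i$ and everything preceding its stage, so $\bxi_i$ is
centered as claimed. Finally, $\mD_i\succeq0$ gives
$\|\vw_i+\vy_i\|\ge1-3\eps>0$.
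\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
By Lemma~\ref{lem:round} and independence within a batch,
Assumption~\ref{as:noise} holds with $\kappa=3\eps$, $\kappa_1=9\eps^2$ and
$\V_0=b\V/n$. So~\eqref{eq:master} applies, and it remains to bound $\|\vx_b\|$ from
below.

Let $\mG_i=(\mI+\eta\mD_i)/(1+\eta\lambda_1)$, and let
$\bar\vx_i=\mG_i\cdots\mG_1\vg$ be the unrounded run. Then
\[
\vx_i=\mG_i\vx_{i-1}+\frac{\|\vx_{i-1}\|\,\bxi_i}{1+\eta\lambda_1},\qquad
\E[\mG_i\mG_i^\top]\preceq\mT^2+\eta^2\mI\preceq(1+\eta^2)\mI .
\]
The term containing $\bxi_i$ is centered given $(\mG_i,\vx_{i-1},\bar\vx_{i-1})$, so
it contributes no cross terms. By~\eqref{eq:indep} and Lemma~\ref{lem:round},
\begin{align*}
\wk{\vx_i}^2&\le(1+\eta^2)\wk{\vx_{i-1}}^2+9\eps^2\wk{\vx_{i-1}}^2,\\
\wk{\vx_i-\bar\vx_i}^2&\le(1+\eta^2)\wk{\vx_{i-1}-\bar\vx_{i-1}}^2
+9\eps^2\wk{\vx_{i-1}}^2 .
\end{align*}
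Since $\vx_0=\bar\vx_0=\vg$, these give
$\wk{\vx_b-\bar\vx_b}^2\le9b\eps^2(1+\eta^2+9\eps^2)^b\le10^{-7}$. By Markov's
inequality, $|\vv_1^\top(\vx_b-\bar\vx_b)|>0.005$ has probability at most $0.004$.
By Lemma~\ref{lem:ball} with zero noise, $|\vv_1^\top\bar\vx_b|<0.01$ has
probability at most $0.04$. Hence, with probability at least $0.96-0.044>0.9$, we
have both $\|\vx_b\|\ge0.005$ and~\eqref{eq:master}. This is the claimed bound for
$\vu_b$.

The last rounding contributes
$\sin^2(\vw,\vu_b)\le\|\vw-\vu_b\|^2\le\eps^2\le\eps^2/(\eta\Delta)
=b\eps^2/(\alpha\log n)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:batch} and~\ref{thm:nobatch}]
In both theorems the hypotheses give $b\eta^2\le1/500$ and $b\eps^2\le10^{-8}$. In
particular $\zeta,\delta_0\le10^{-4}$. The linear grid has range $[-2,2-\delta_0]$
and $\eps^2=16E_\beta$. For the logarithmic grid,
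$(1+\zeta)^N\ge2^{\zeta N}=4/\delta_0$, so
$t_{N-1}=((1+\zeta)^{N-1}-1)\delta_0/\zeta\ge3/2$. Also
$\zeta\le2\ell\,2^{-\beta}$ and $\delta_0^2d\le16d\,2^{-\ell}=2/(4^\beta\ln2)$, so
$\eps^2\lesssim E_\beta$. Substitute these bounds and the value of $b$ into
Proposition~\ref{prop:quant}.
\end{proof}

\section{Related Work}\label{app:related}

\textbf{Analyses of Oja's algorithm.} The model, the algorithm, the
representation~\eqref{eq:embed} and the rates proved here are due
to~\cite{DKPS25}. The Gaussian step in Lemma~\ref{lem:ball} is the denominator bound
of \cite[Lemma~3.1]{JJKNS16}, and the recursion for $\wk{\vx_i}$ extends
\cite[Lemma~5.1]{JJKNS16} to rounding noise. Price and Xun~\cite{PX24} use a run
started at the leading eigenvector to show that the iterate grows on adversarial
streams.

Gu et al.~\cite{GKTY26} also use only second moments, and they need no eigengap.
They majorize the spectrum of $\E[\mZ_i\mZ_i^\top]$, through a recursion that
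requires each update to be independent of the preceding product. Their comparison
with the mean product charges the total variance $b\eta^2\V_0$, which is
$\alpha\log n$ times the variance term in Theorem~\ref{thm:general}. Ene and
Nguyen~\cite{EN26} treat a fixed matrix with additive Gaussian noise, using a
logarithmic potential and a stopping time. D\"ungler and Sanyal~\cite{DS26} study
adapted updates in private $k$-PCA, and point out that such updates depend on the
initialization.

\textbf{Exterior products.} Writing the angle between two trajectories as an area
divided by two lengths is the standard way to derive contraction of directions from
a gap between Lyapunov exponents~\cite{BL85}. Lemma~\ref{lem:area} is a finite-time
form of this idea for adapted matrices. Pham, Rinaldo and Sarkar~\cite{PRS26} use
exterior powers in streaming PCA for a different purpose, to reduce $k$-PCA to
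$1$-PCA.

\end{document}
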